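# Almost Quasimonotone Operators of Hölder Exponent above 1/2 on Convex Bodies in Hilbert Space Are Close to Quasimonotone Ones

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a stability theorem of Hyers–Ulam type for quasimonotonicity, with bounds that do not depend on the dimension. Let $T$ be a Hölder continuous operator of exponent greater than $1/2$ on a bounded convex set with nonempty interior in a Hilbert space. If $T$ is quasimonotone up to an additive error $\varepsilon>0$, then it lies within uniform distance $C\varepsilon^\beta$ of a Lipschitz quasimonotone operator. The number $\beta>0$ depends only on the Hölder exponent, while $C$ depends also on the Hölder norm of $T$ and on the inner and outer radii of the set. The dependence on the inner radius cannot be removed. The theorem covers operators of this regularity that are relaxed $\mu$ quasimonotone merely on a net. We also show that a relaxed $\mu$ quasiconvex function $f$ admits, for every point $c$, a quasiconvex function between $f$ and $f+4\mu\|\cdot-c\|^2$.

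**Keywords** Quasimonotone operators · Relaxed $\mu$ quasimonotone operators · Hyers–Ulam stability · Kirszbraun's theorem · Relaxed quasiconvex functions

## 1 Introduction

Let $K$ be a convex subset of a real Hilbert space $H$. An operator $T:K\to H$ is quasimonotone if, for all $x,y\in K$,

$$\langle T(x),y-x\rangle>0\ \Longrightarrow\ \langle T(y),y-x\rangle\ge 0. \tag{1}$$

Under mild continuity, this property makes variational inequalities solvable on weakly compact convex sets [1]. Much work on such problems weakens generalized monotonicity assumptions in one of two ways. Either the defining implication is imposed only at the points of a dense subset [2], or an error term is allowed in it [3, 4]. Bai and Hadjisavvas [5] brought these approaches together. They called $T$ *relaxed $\mu$ quasimonotone* if (1) holds with $-\mu\|y-x\|^2$ in place of the last zero, and they introduced a corresponding class of functions.

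This raises a structural question: *is an operator that almost satisfies (1) close to one that satisfies it exactly?* For relaxed monotone operators the answer is immediate, since one adds $\mu I$. That device destroys quasimonotonicity. For instance, $T(x)=x^2$ is quasimonotone on $[-1,1]$, whereas $T+\lambda I$ is not for any $\lambda\in(0,1)$. Averaging is not available either, because quasimonotone operators do not form a convex set. For equicontinuous bounded families on a fixed compact subset of $\mathbb R^n$, the Arzelà–Ascoli theorem gives a positive answer. It gives no rate and no uniformity in $n$.

For functions, the question goes back to Hyers and Ulam [6] in the convex case, and was treated by Nikodem [7] in the quasiconvex case. Their constants grow with the dimension, and the convex theorem fails in infinite dimensions [8]. Quasiconvexity with an error term has recently been studied in [9, 10]. We know of no published dimension-free stability theorem for quasimonotone operators.

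In Sect. 2 we prove such a theorem on bounded convex sets with nonempty interior. It applies to operators with a modulus of continuity $\omega$ satisfying

$$\liminf_{t\searrow0}\frac{\omega(t)}{\sqrt t}=0. \tag{2}$$

We allow a constant error in (1), so the hypothesis carries no information about pairs of nearby points. Quasimonotonicity at small scales therefore has to be created, and this is the main difficulty. In Sect. 3 we treat relaxed quasiconvex functions, for which a much shorter argument suffices and no Hilbert structure is needed.

We write $B(x,r)$ for a closed ball, $\operatorname{co}$ for the convex hull and $\|T\|_\infty$ for the supremum norm. A *modulus* is a nondecreasing function $\omega:[0,+\infty)\to[0,+\infty)$ that tends to zero at zero. An operator $T$ has modulus $\omega$ if $\|T(x)-T(y)\|\le\omega(\|x-y\|)$ for all $x,y$.

**Definition 1.1** Let $\varepsilon\ge0$. An operator $T:K\to H$ is *$\varepsilon$-quasimonotone* if

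$$\min\{\langle T(x),y-x\rangle,\ \langle T(y),x-y\rangle\}\le\varepsilon,\qquad\forall x,y\in K.$$

For $\varepsilon=0$ this is (1). If the minimum is negative whenever $x\ne y$, then $T$ is called *strictly pseudomonotone*. We use these terms on nonconvex domains too. On a subset of $B(0,1)$, every relaxed $\mu$ quasimonotone operator is $4\mu$-quasimonotone. Every operator within distance $\eta$ of a quasimonotone one is $2\eta$-quasimonotone there.

Two classical results will be needed: Kirszbraun's theorem (see [11, Chap. 1]) and the Hartman–Stampacchia theorem [12].

**Lemma 1.1** *A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 1.2** *If $C\subset H$ is nonempty, compact, convex and finite-dimensional, and $T:C\to H$ is continuous, then some $x\in C$ satisfies $\langle T(x),z-x\rangle\ge0$ for all $z\in C$.*

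## 2 Stability Result

The proof has two parts. Proposition 2.1 corrects, at small scales, an operator that is almost monotone on the balls of a certain anisotropic metric. In Theorem 2.1, a change of variables puts the given operator in that form.

We equip $H\times H$ with its Hilbert norm. For $g=(x,p)$ and $g'=(x',p')$, set

$$a=\langle p,x'-x\rangle,\qquad b=\langle p',x-x'\rangle,$$

and

$$s(g,g')=a+b,\qquad \tau(g,g')=\frac{a-b}{2},\qquad m(g,g')=\min\{a,b\}.$$

Then $s=-\langle p'-p,x'-x\rangle$, and

$$m=\frac s2-|\tau|,\qquad |s|\le\frac12\|g-g'\|^2. \tag{3}$$

On the graph of an operator, monotonicity means $s\le0$ and quasimonotonicity means $m\le0$. Define

$$D(g,g')=\max\{\|g-g'\|,\ |\tau(g,g')|^{1/2}\}.$$

This is a distance of Heisenberg type. The kernel in the next proof is the classical coherent state kernel [13, Chap. 1]. Positive definite kernels were used to embed the Heisenberg group by Lee and Naor [14].

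**Lemma 2.1** *The function $D$ is a metric. For each $r>0$, there is a map $\Theta$ from $H\times H$ into a real Hilbert space such that*

$$\|\Theta(g)-\Theta(g')\|^2\le\frac12\|g-g'\|^2+\frac{\tau(g,g')^2}{r^2},\qquad\forall g,g', \tag{4}$$

$$\|\Theta(g)-\Theta(g')\|\ge r/5,\qquad\text{if } r/2<D(g,g')\le r. \tag{5}$$

*Proof* Expanding the definitions gives

$$\tau(g,g'')-\tau(g,g')-\tau(g',g'')=\tfrac12\bigl(\langle p''-p',x'-x\rangle-\langle p'-p,x''-x'\rangle\bigr).$$

The right-hand side has absolute value at most $\frac12\|g-g'\|\,\|g'-g''\|$. Hence $|\tau(g,g'')|\le(D(g,g')+D(g',g''))^2$, and the triangle inequality follows.

Put $z=(x+ip)/(\sqrt2\,r)$ in the complexification of $H$, and denote the Hermitian product by $(\cdot\mid\cdot)$. The kernel $\exp(z\mid z')$ is positive definite, by its power series and the Schur product theorem. With $u(g)=\exp\bigl(-\|z\|^2/2-i\langle p,x\rangle/(2r^2)\bigr)$, we have

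$$u(g)\,\exp(z\mid z')\,\overline{u(g')}=\exp\Bigl(-\frac{\|g-g'\|^2}{4r^2}+\frac{i\tau(g,g')}{r^2}\Bigr).$$

The real part of this kernel is positive definite, so it is the Gram kernel of a family of unit vectors. Multiplying these vectors by $r$ gives a map $\Theta$ with

$$\|\Theta(g)-\Theta(g')\|^2=2r^2\Bigl(1-e^{-\|g-g'\|^2/(4r^2)}\cos\frac{\tau(g,g')}{r^2}\Bigr).$$

The inequality $1-e^{-A}\cos\vartheta\le A+\vartheta^2/2$, valid for $A\ge0$, yields (4). If $r/2<D\le r$, the exponential and the cosine both belong to $(0,1]$. Either the first is at most $e^{-1/16}$ or the second is at most $\cos(1/4)$. Their product is thus below $0.98$, which gives (5). □

Approximation by restricting a map to a net and extending it back is a standard device [11, Chap. 2]. We need a version in which the Lipschitz condition is known only locally, with respect to a second metric.

**Lemma 2.2** *Let $(E,D)$ be a metric space, let $\Psi$ map $E$ into a Hilbert space, and put $d(g,g')=\|\Psi(g)-\Psi(g')\|$. Let $r,h>0$, $0<\theta\le1$ and $f:E\to H$. Assume that*

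- (i) $\|f(g)-f(g')\|^2\le(1-\theta)\,d(g,g')^2+\theta h^2$ *whenever* $D(g,g')\le r$;
- (ii) $d(g,g')\ge10h/\theta$ *whenever* $r/2<D(g,g')\le r$.

*Then there is $F:E\to H$ such that $\|F-f\|_\infty\le2h$ and*

$$\|F(g)-F(g')\|\le d(g,g')\qquad\text{whenever } D(g,g')\le r. \tag{6}$$

*Proof* Let $N$ be a maximal subset of $E$ in which any two distinct points with $D\le r$ satisfy $d\ge h$. By (i), the restriction $f|_N$ satisfies (6). By maximality, each $g\in E$ has a companion $z_g\in N$ with $D(g,z_g)\le r$ and $d(g,z_g)<h$. Assumptions (ii) and (i) give

$$D(g,z_g)\le r/2,\qquad \|f(g)-f(z_g)\|\le h.$$

By Zorn's lemma, $f|_N$ has a maximal extension $F:E_0\to H$ satisfying (6). Comparison with $z_g$ shows that $\|F(g)-f(g)\|\le2h$ on $E_0$.

Suppose that $g\in E\setminus E_0$, and let $E_1=\{g'\in E_0:D(g,g')\le r/2\}$. Any two points of $E_1$ are within $D$-distance $r$, so $F|_{E_1}$ is a nonexpansive function of $\Psi$. Lemma 1.1 supplies a value $F(g)$ such that

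$$\|F(g)-F(g')\|\le d(g,g'),\qquad\forall g'\in E_1.$$

As $z_g\in E_1$, we again have $\|F(g)-f(g)\|\le2h$. If $g'\in E_0$ and $r/2<D(g,g')\le r$, then (i) and (ii) imply

$$\|F(g)-F(g')\|\le(1-\theta/2)\,d(g,g')+5h\le d(g,g').$$

This contradicts the maximality of $F$. Hence $E_0=E$. □

The next proof uses Minty's passage from monotone to nonexpansive maps [15]. It also defines the corrected operator implicitly, from a function of both variables $(x,p)$. Vittone extends intrinsic Lipschitz graphs in a similar implicit way [16].

**Proposition 2.1** *Let $0<q\le1/2$, $0<r\le1$ and $\kappa=q^7/5000$. Let $U\subseteq H$, and let $v:U\to H$ be any map with $\|v\|_\infty\le2$. Assume that all points $g,g'$ of its graph satisfy*

$$m(g,g')\le\kappa r^2-q\|g-g'\|^2, \tag{7}$$

$$s(g,g')\le\kappa r^2-q\|g-g'\|^2\qquad\text{if } D(g,g')\le2r. \tag{8}$$

*Then there is a strictly pseudomonotone operator $w:U\to H$, Lipschitz with constant $144/(qr^2)$, such that $\|w-v\|_\infty\le r$.*

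*Proof* Set

$$\theta=q^2,\qquad h=q^3r/50,\qquad \gamma=2h/q=q^2r/25.$$

Note that $\theta h^2=2q\kappa r^2$ and $10h/\theta=qr/5$. On the set

$$E=\{(x,p):x\in U,\ \|p-v(x)\|\le\gamma\},$$

define

$$f(x,p)=x-qv(x),\qquad \Psi(x,p)=\bigl(\sqrt{1-q^2}\,x,\ q\Theta(x,p)\bigr),$$

with $\Theta$ from Lemma 2.1. For $g=(x,p)\in E$, write $\bar g=(x,v(x))$. Since $\tau(g,\bar g)=0$, we have $D(g,\bar g)\le\gamma$.

Assumption (ii) of Lemma 2.2 follows from (5). If $D(g,g')\le r$, then $D(\bar g,\bar g')\le2r$, and (8) gives

$$\begin{aligned}\|f(g)-f(g')\|^2&=\|x-x'\|^2+2q\,s(\bar g,\bar g')+q^2\|v(x)-v(x')\|^2\\&\le(1-2q^2)\|x-x'\|^2+2q\kappa r^2\\&\le(1-\theta)\,d(g,g')^2+\theta h^2.\end{aligned}$$

So (i) holds too. Let $F$ be given by Lemma 2.2.

For fixed $x\in U$, the map $p\mapsto(x-F(x,p))/q$ sends $B(v(x),\gamma)$ into itself. Two points of $E$ with the same first component have $\tau=0$ and $D\le2\gamma\le r$. By (4) and (6), the map is therefore a contraction with constant $1/\sqrt2$. Let $w(x)$ be its fixed point. Then

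$$\|w(x)-v(x)\|\le\gamma\le r,\qquad F(x,w(x))=x-qw(x).$$

From now on, $g=(x,w(x))$ and $g'=(x',w(x'))$, with $x\ne x'$. Put $\ell=\|\bar g-\bar g'\|$.

Suppose first that $D(g,g')\le r$. By (4) and (6),

$$\|x-x'\|^2+2qs+q^2\|w(x)-w(x')\|^2\le(1-q^2)\|x-x'\|^2+\frac{q^2}2\|g-g'\|^2+\frac{q^2\tau^2}{r^2},$$

that is,

$$s(g,g')\le-\frac q4\|g-g'\|^2+\frac{q\,\tau(g,g')^2}{2r^2}. \tag{9}$$

Because $|\tau|\le r^2$, the last term is at most $|\tau|$. Hence $m(g,g')<0$, by (3).

Suppose next that $D(g,g')>r$ and $m(g,g')\ge0$. By (3), $|\tau|\le\|g-g'\|^2/4$, so $\|g-g'\|=D(g,g')>r$. It follows that $\ell\ge r-2\gamma\ge r/2$. Using (7), we obtain

$$m(g,g')\le m(\bar g,\bar g')+\gamma\|x-x'\|\le\kappa r^2-q\ell^2+\gamma\ell\le\Bigl(4\kappa-q+\frac{2q^2}{25}\Bigr)\ell^2<0,$$

a contradiction. Thus $w$ is strictly pseudomonotone.

It remains to prove the Lipschitz bound. Since $\|w\|_\infty\le3$, the bound is clear when $\|x-x'\|>qr^2/24$. Otherwise, (7) gives

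$$q\ell^2\le\kappa r^2+2\|x-x'\|\le qr^2/4.$$

Hence $\|g-g'\|\le r/2+2\gamma\le r$. Also $|\tau(g,g')|\le3\|x-x'\|\le r^2$, so (9) applies. It yields

$$\|w(x)-w(x')\|^2\le\frac4q\|w(x)-w(x')\|\,\|x-x'\|+\frac{18}{r^2}\|x-x'\|^2.$$

Consequently $\|w(x)-w(x')\|\le(4/q+5/r)\|x-x'\|$, which is stronger than required. □

The change of variables will use approximate solutions of variational inequalities on small balls.

**Lemma 2.3** *Let $0<R\le1/2$, $0<\delta\le1$ and $0<\varepsilon<\delta R/2$, and put $t=\sqrt{\varepsilon/\delta}$. Let $T:B(y,R)\to H$ be $\varepsilon$-quasimonotone with modulus $\omega$. Assume that $\|T\|_\infty\le1$, $\|T(y)\|\ge2\delta$ and $\omega(R)\le\delta$. Then there is $x\in B(y,R)$ such that the vector $n=T(x)/\|T(x)\|$ satisfies*

$$\|x-(y-Rn)\|^2\le\frac{3t+\omega(2t)}{\delta}.$$

*Proof* Write $B=B(y,R)$, $B'=B(y,R-2t^2)$ and $u=T(y)/\|T(y)\|$. Then $\langle T(x),u\rangle\ge\delta$ for all $x\in B$.

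Let $Z\subset B'$ be finite, and let $M$ be the linear span of $Z\cup\{y,u\}$. Lemma 1.2 gives a solution $x_M$ of the variational inequality on $B\cap M$. For $z\in Z$, testing with $z-2t^2u$ gives

$$\langle T(x_M),z-x_M\rangle\ge2t^2\delta>\varepsilon.$$

Hence $\langle T(z),x_M-z\rangle\le\varepsilon$. The weakly compact sets $\{x\in B:\langle T(z),x-z\rangle\le\varepsilon\}$, $z\in B'$, thus have the finite intersection property. Let $x$ be a common point, and put $\hat x=y-Rn$.

Choose $z\in B'$ within distance $2t^2$ of $x+t(\hat x-x)$. Then

$$t\langle T(z),x-\hat x\rangle\le\varepsilon+2t^2\le3t^2.$$

Since $\|x-\hat x\|\le1$ and $t\le1/2$, we have $\|z-x\|\le2t$. Therefore $\langle T(x),x-\hat x\rangle\le3t+\omega(2t)$. Finally, $\|x-y\|\le R$ is equivalent to $\|x-\hat x\|^2\le2R\langle n,x-\hat x\rangle$. As $2R\le1$ and $\|T(x)\|\ge\delta$, the assertion follows. □

We can now prove the main result. The balls of variable radius in Step 2 are an operator counterpart of Caffarelli's sup-convolutions with variable radius [17].

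**Theorem 2.1** *Let $\omega$ be a modulus satisfying (2), and let $\rho,\eta\in(0,1]$. There exist $\varepsilon_0>0$ and $L>0$, depending only on $\omega$, $\rho$ and $\eta$, with the following property.*

*Let $H$ be any real Hilbert space, and let $K$ be convex with $B(0,\rho)\subseteq K\subseteq B(0,1)$. Let $T:K\to H$ be $\varepsilon_0$-quasimonotone, with modulus $\omega$ and $\|T\|_\infty\le1$. Then there is an $L$-Lipschitz quasimonotone operator $S:K\to H$ such that*

$$\|S-T\|_\infty\le\eta.$$

*Moreover, $S$ is strictly pseudomonotone on the set where it does not vanish.*

*Proof* Put $\delta=\eta/8$. Choose $k>0$ with

$$k\le\min\{\delta,\rho/4\},\qquad \omega(2k/\rho)\le\delta, \tag{10}$$

and set $q=k/4$, $\kappa=q^7/5000$. By (2), there is $r>0$ with

$$r\le\kappa,\qquad \sigma:=\frac{2\omega(12r^2)}{\delta}\le\frac{\kappa r}{16}. \tag{11}$$

Then choose $t>0$ so small that

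$$3t^2+4\xi\le\frac{\kappa r^2}{2},\qquad\text{where } \xi=\Bigl(\frac{3t+\omega(2t)}{\delta}\Bigr)^{1/2}. \tag{12}$$

Set $\varepsilon=\delta t^2$, $\varepsilon_0=\varepsilon/2$ and $L=3/k+144/(qr^2)$.

*Step 1: enlarging the domain.* Let $\lambda=2k/\rho\le1/2$, and define $T_1(x)=T(x/(1+\lambda))$ on $(1+\lambda)K$. This set contains $K+B(0,2k)$. The operator $T_1$ is $\varepsilon$-quasimonotone, has modulus $\omega$, and differs from $T$ by at most $\delta$ on $K$. Put

$$U=\{y\in K:\|T_1(y)\|\ge2\delta\}.$$

By (10), $\|T_1\|\ge\delta$ on $B(y,2k)$ for every $y\in U$.

*Step 2: changing variables.* For $y\in U$, let

$$R(y)=\frac k2\bigl(3-\|y\|^2\bigr)\in[k,3k/2].$$

By Lemma 2.3, we can choose $x(y)\in B(y,R(y))$ such that

$$\|x(y)-y+R(y)n(y)\|\le\xi,\qquad\text{where } n(y)=\frac{T_1(x(y))}{\|T_1(x(y))\|}. \tag{13}$$

No regularity of this choice is needed. Define

$$v(y)=n(y)+ky,\qquad y\in U.$$

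We shall verify (7) and (8) for $v$.

Fix $y,y'\in U$. Denote the associated quantities by $x,n,R$ and $x',n',R'$, and put $g=(y,v(y))$, $g'=(y',v(y'))$. Let

$$a=\langle v(y),y'-y\rangle,\quad b=\langle v(y'),y-y'\rangle,\quad a_0=\langle n,x'-x\rangle,\quad b_0=\langle n',x-x'\rangle.$$

From $1-\langle n,n'\rangle=\frac12\|n-n'\|^2$ and $R-R'=k\langle y,y'-y\rangle+\frac k2\|y'-y\|^2$, we get the identity

$$\langle n,(y'-R'n')-(y-Rn)\rangle=a+\frac k2\|y-y'\|^2+\frac{R'}2\|n-n'\|^2. \tag{14}$$

By (13), its left-hand side differs from $a_0$ by at most $2\xi$. Furthermore, $\|g-g'\|^2\le2(\|y-y'\|^2+\|n-n'\|^2)$. Using also the symmetry between $y$ and $y'$, we find

$$a\le a_0+2\xi-q\|g-g'\|^2,\qquad b\le b_0+2\xi-q\|g-g'\|^2. \tag{15}$$

Since $T_1$ is $\varepsilon$-quasimonotone and has norm at least $\delta$ at $x$ and $x'$, we have $\min\{a_0,b_0\}\le t^2$. Thus (7) follows from (12) and (15).

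*Step 3: almost monotonicity on small $D$-balls.* Assume that $D(g,g')\le2r$. Then $\|y-y'\|\le2r$ and $\|n-n'\|\le3r$. By (3), $|a|\le|s|/2+|\tau|\le5r^2$. Since $k\le1/8$ and $|R-R'|\le k\|y-y'\|$, relations (12)–(14) give

$$|a_0|\le10r^2,\qquad \|x-x'\|\le4r.$$

Set $\zeta=2t^2-a_0$ and $x''=x'+\zeta n$. Then $|\zeta|\le12r^2\le k/2$, so $x''\in B(y',2k)$. The vector $n''=T_1(x'')/\|T_1(x'')\|$ satisfies

$$\|n''-n'\|\le\frac{2\omega(12r^2)}\delta=\sigma,\qquad \|n''-n\|\le4r.$$

By construction, $\langle n,x''-x\rangle=2t^2$, and hence $\langle T_1(x),x''-x\rangle>\varepsilon$. It follows that $\langle n'',x-x''\rangle\le t^2$. Since $\langle n-n'',n\rangle=\frac12\|n-n''\|^2$, we obtain

$$\begin{aligned}a_0+b_0&=\langle n-n'',x''-x\rangle-\zeta\langle n-n'',n\rangle+\langle n''-n',x'-x\rangle\\&\le3t^2+96r^4+4r\sigma\\&\le3t^2+\kappa r^2/2,\end{aligned}$$

where the last inequality uses (11). Adding the two inequalities (15) and applying (12) gives (8).

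*Step 4: construction of $S$.* Let $w:U\to H$ be given by Proposition 2.1. For $y\in K$, put

$$\varphi(y)=\inf_{z\in K}\bigl(\|T_1(z)\|+\|z-y\|/k\bigr),\qquad \chi(y)=\max\{\varphi(y)-2\delta,0\}.$$

Both functions are $(1/k)$-Lipschitz. Considering separately the cases $\|z-y\|\ge k$ and $\|z-y\|<k$, we see that

$$\|T_1(y)\|-\delta\le\varphi(y)\le\|T_1(y)\|.$$

Hence $0\le\chi\le1$, the function $\chi$ vanishes outside $U$, and $|\chi(y)-\|T_1(y)\||\le3\delta$.

Define $S=\chi w$ on $U$ and $S=0$ on $K\setminus U$. Because $\chi\ge0$, the operator $S$ is quasimonotone, and it is strictly pseudomonotone where it does not vanish. It is $L$-Lipschitz, since $\|w\|_\infty\le3$ and $\chi=0$ outside $U$.

For $y\in U$, with $x=x(y)$ and $n=n(y)$,

$$\begin{aligned}\|S(y)-T_1(y)\|&\le\|w(y)-n\|+\bigl|\chi(y)-\|T_1(x)\|\bigr|+\|T_1(x)-T_1(y)\|\\&\le(r+k)+4\delta+\delta\le7\delta.\end{aligned}$$

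Outside $U$, this difference is less than $2\delta$. Together with Step 1, this gives $\|S-T\|_\infty\le8\delta=\eta$. □

By translation and scaling, the theorem applies to any bounded convex set with nonempty interior. For Hölder operators, including Lipschitz ones, the rate is polynomial.

**Corollary 2.1** *For each $\alpha\in(1/2,1]$ there are $C,\beta>0$, depending only on $\alpha$, with the following property. Let $H$, $K$ and $\rho$ be as in Theorem 2.1. Let $T:K\to H$ satisfy $\|T\|_\infty\le1$ and $\|T(x)-T(y)\|\le\|x-y\|^\alpha$. If $T$ is $\varepsilon$-quasimonotone, with $\varepsilon>0$, then some Lipschitz quasimonotone operator $S$ satisfies*

$$\|S-T\|_\infty\le C\varepsilon^\beta/\rho.$$

*Proof* With $\omega(t)=t^\alpha$, conditions (10) and (11) hold for

$$k=\frac{\rho\,\delta^{1/\alpha}}4,\qquad r=\min\Bigl\{\kappa,\ \Bigl(\frac{\kappa\delta}{384}\Bigr)^{1/(2\alpha-1)}\Bigr\}.$$

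Condition (12) then holds for $t=(\delta\kappa^2r^4/1280)^{1/\alpha}$. Thus $\varepsilon_0\ge c(\rho\eta)^p$, where $c,p>0$ depend only on $\alpha$. Take $\eta=(\varepsilon/c)^{1/p}/\rho$. If $\eta\le1$, apply Theorem 2.1. Otherwise, take $S=0$. □

We next return to the two weakenings recalled in the Introduction. They may be applied together, and the dense subset may be replaced by a net.

**Corollary 2.2** *Let $\alpha$, $C$, $\beta$, $K$ and $\rho$ be as in Corollary 2.1, and let $T$ satisfy the same norm and Hölder bounds. Suppose that every point of $K$ lies within distance $h$ of a point of $K_0\subseteq K$. If $T|_{K_0}$ is relaxed $\mu$ quasimonotone, with $\mu>0$, then some Lipschitz quasimonotone operator $S$ on $K$ satisfies*

$$\|S-T\|_\infty\le C(4\mu+2h+2h^\alpha)^\beta/\rho.$$

*Proof* Replacing $x$ and $y$ by points of $K_0$ within distance $h$ changes $\langle T(x),y-x\rangle$ by at most $2h+2h^\alpha$. So $T$ is $(4\mu+2h+2h^\alpha)$-quasimonotone. □

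Some common modulus of continuity is necessary in Theorem 2.1. Indeed, let $T:[-1,1]\to[-1,1]$ be continuous and supported in $[-\varepsilon/2,\varepsilon/2]$, with $T(-\varepsilon/4)=1$ and $T(\varepsilon/4)=-1$. Then $T$ is $\varepsilon$-quasimonotone, but its distance from every quasimonotone operator is at least one. The dependence on the inner radius is also necessary, already in $\mathbb R^3$. The next example exploits the difference between quasimonotone and properly quasimonotone operators [18].

*Example 2.1* Let $x_1,x_2,x_3\in\mathbb R^2$ have norm $1/2$ and sum zero, and let $P$ be their convex hull. With indices taken modulo 3, define $v_i$ by

$$\langle v_i,x_{i+1}-x_i\rangle=2,\qquad \langle v_i,x_{i-1}-x_i\rangle=-1.$$

Then $\langle v_i,-x_i\rangle=1/3$. Choose Lipschitz functions $\varphi_i\ge0$ with $\varphi_i(x_i)=1$. Take their supports disjoint, and so small that $\langle v_i,y-x\rangle<0$ for $x\in\operatorname{supp}\varphi_i$ and $y\in\operatorname{supp}\varphi_{i-1}$. The operator $T_0=\sum_i\varphi_iv_i$ is then quasimonotone.

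For $0<h\le1/5$, define $T(x,t)=(T_0(x),1)$ on the prism $K_h=P\times[-h,h]$. This operator is $2h$-quasimonotone, and its supremum norm and Lipschitz constant do not depend on $h$.

Suppose that $S$ is quasimonotone on $K_h$ and $\|S-T\|_\infty\le1/10$. At each of the six vertices $z$,

$$\langle S(z),-z\rangle\ge\tfrac13-h-\tfrac1{10}>0,$$

so $\langle S(0),z\rangle\le0$. As $0$ is interior to $K_h$, this forces $S(0)=0$. But $\|T(0)\|\ge1$. Hence no such $S$ exists, however small $h$ is.

We do not know the best exponent $\beta$. Nor do we know whether (2) can be dropped when $S$ is only required to be continuous.

## 3 Relaxed Quasiconvex Functions

A weakly convex function on a Hilbert space becomes convex when a multiple of $\|\cdot-c\|^2$ is added to it. The literal analogue for quasiconvexity is false; see [9, Example 3.4]. We show that it has a valid substitute in the form of a sandwich theorem.

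Let $X$ be a normed space, let $f:X\to\mathbb R\cup\{+\infty\}$, and let $\nu\ge0$. Consider the following properties.

- $(\mathrm P_\nu)$ For all $x,y\in X$ and $z\in[x,y]$, one has $f(z)\le\max\{f(x),\ f(y)+\nu\|y-x\|^2\}$.
- $(\mathrm Q_\nu)$ For every $c\in X$, there is a quasiconvex function $g$ with $f\le g\le f+\nu\|\cdot-c\|^2$.

**Theorem 3.1** *In every normed space, $(\mathrm Q_\nu)\Rightarrow(\mathrm P_\nu)\Rightarrow(\mathrm Q_{4\nu})$. In the second implication, $g$ can be chosen l.s.c. if $f$ is l.s.c.*

*Proof* The first implication follows by taking $c=x$ and using $f(z)\le g(z)\le\max\{g(x),g(y)\}$.

Assume $(\mathrm P_\nu)$, fix $c$, and put $F=f+4\nu\|\cdot-c\|^2$. We claim that

$$f(z)\le\max_{i\le n}F(x_i),\qquad\forall z\in\operatorname{co}\{x_1,\dots,x_n\}. \tag{16}$$

This is clear for $n=1$. For $n>1$, number the points so that $x_n$ is farthest from $c$. Write $z\in[u,x_n]$ with $u\in\operatorname{co}\{x_1,\dots,x_{n-1}\}$. Then $\|x_n-u\|\le2\|x_n-c\|$, so $(\mathrm P_\nu)$ gives $f(z)\le\max\{f(u),F(x_n)\}$. Induction proves (16).

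The convex sets $C_\lambda=\operatorname{co}\{F\le\lambda\}$ increase with $\lambda$. By (16), they are contained in $\{f\le\lambda\}$. Therefore $g(z)=\inf\{\lambda:z\in C_\lambda\}$ is quasiconvex, and $f\le g\le F$. If $f$ is l.s.c., replace each $C_\lambda$ by its closure. □

Now let $\partial$ be a subdifferential in the sense of [19], and let $X$ be a Banach space with a $\partial$-smooth renorming. Following [5], an l.s.c. function $f$ is *relaxed $\mu$ quasiconvex* if, whenever some $x^*\in\partial f(x)$ satisfies $\langle x^*,y-x\rangle>0$,

$$f(y)\ge f(z)-\mu\|y-z\|\,\|y-x\|,\qquad\forall z\in[x,y]. \tag{17}$$

In this setting, the mean value inequality of [19], quoted as Lemma 3.1 in [5], has the following special case.

**Lemma 3.1** *If $f$ is l.s.c. and $f(x)<f(z)$, then there are a point $u\in[x,z]\setminus\{z\}$, a sequence $u_n\to u$ and elements $u_n^*\in\partial f(u_n)$ such that*

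$$\liminf_{n\to\infty}\langle u_n^*,u-u_n\rangle\ge0,\qquad \liminf_{n\to\infty}\langle u_n^*,z-x\rangle>0.$$

**Proposition 3.1** *Let $X$ be a Banach space with a $\partial$-smooth renorming, and let $f$ be relaxed $\mu$ quasiconvex. For every $c\in X$, there is an l.s.c. quasiconvex function $g$ such that*

$$f\le g\le f+4\mu\|\cdot-c\|^2.$$

*Proof* By Theorem 3.1, it suffices to check $(\mathrm P_\mu)$. Let $z\in[x,y]$ with $f(z)>f(x)$, and apply Lemma 3.1. Since $y-u$ is a positive multiple of $z-x$, we have $\langle u_n^*,y-u_n\rangle>0$ for large $n$. Choose $z_n\in[u_n,y]$ converging to $z$. By (17),

$$f(z_n)\le f(y)+\mu\|y-u_n\|^2.$$

Lower semicontinuity gives $f(z)\le f(y)+\mu\|y-x\|^2$. □

For Gâteaux differentiable functions, Bai and Hadjisavvas also considered the condition

$$\langle\nabla f(x),y-x\rangle>0\ \Longrightarrow\ f(y)\ge f(x)-\nu\|y-x\|^2. \tag{18}$$

They showed that it does not imply relaxed quasimonotonicity of $\nabla f$ [5, Example 3.1]. By Theorem 3.1 and the next proposition, what (18) characterizes is the sandwich property, up to the factor 4.

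**Proposition 3.2** *A Gâteaux differentiable function $f:X\to\mathbb R$ on a normed space satisfies (18) for all $x,y$ if and only if it satisfies $(\mathrm P_\nu)$.*

*Proof* If $\langle\nabla f(x),y-x\rangle>0$, some $z\in[x,y]$ has $f(z)>f(x)$. Thus $(\mathrm P_\nu)$ implies (18).

Conversely, assume (18). Let $z\in[x,y]$ and $f(x)<\lambda<f(z)$. Let $u_0$ be the last point of $[x,z]$ at which $f=\lambda$. The mean value theorem gives a point $u$ strictly between $u_0$ and $z$ with $\langle\nabla f(u),y-u\rangle>0$. Since $f(u)>\lambda$, condition (18) yields $f(y)\ge\lambda-\nu\|y-x\|^2$. Now let $\lambda$ increase to $f(z)$. □

*Example 3.1* The factor 4 in Theorem 3.1 is optimal. On $X=\mathbb R$, let $f(\pm1)=-4$ and $f=0$ elsewhere. This function is l.s.c. It satisfies $(\mathrm P_1)$, the only nontrivial case being $\{x,y\}=\{-1,1\}$. If $g$ is quasiconvex and $f(x)\le g(x)\le f(x)+\nu x^2$ for all $x$, then

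$$0\le g(0)\le\max\{g(-1),g(1)\}\le\nu-4.$$

Hence $\nu\ge4$.
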